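Claude

*Autonomous unpublished manuscript*

UDC 519.21

# ON ENTROPY TENSORIZATION AND HYPERMIXING FOR ψ-MIXING OBSERVATIONS WITHOUT A MIXING RATE

We study stochastic optimization with ψ-mixing observations, assuming no rate of mixing. We prove that entropy tensorizes over blocks of observations separated by gaps of length $l$, provided $\psi(l)$ is below an absolute constant. The loss is a factor $1+C\psi(l)^{1/3}$, whatever the number and the lengths of the blocks. The proof also shows that every stationary ψ-mixing sequence is hypermixing. For finite-valued observations the gaps can be removed if past and future have bounded interaction and are almost independent given a long segment between them. This covers one-dimensional finite-spin Gibbs measures under Ruelle's condition, at every temperature. For bounded losses we deduce nonasymptotic exponential bounds for the empirical estimates.

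2020 *Mathematics Subject Classification.* Primary 60E15, 60F10; secondary 60G10, 82B20, 90C15.

*Key words and phrases.* ψ-mixing, hypermixing, tensorization of entropy, large deviations, empirical estimates.

Consider the problem of minimizing

$$Ef(x)=Ef(x,\xi_0),\quad x\in X. \tag{1}$$

Here $\{\xi_i,\ i\in Z\}$ is a strictly stationary sequence, $X$ is a compact subset of a Banach space, and $f(x,y)$ is continuous in $x$ and measurable in $y$. Given $n$ observations, one minimizes

$$F_n(x)=\frac1n\sum_{k=1}^n f(x,\xi_k),\quad x\in X. \tag{2}$$

Knopov and Kasitskaya [1] bound the large deviations of the resulting estimates under the hypermixing hypothesis (H-1) of [2, 3]. This is a Hölder inequality for arbitrarily many separated blocks, and it raises two questions. Does it follow from a classical mixing condition, which concerns only two blocks? And does such a condition give the tensorization of entropy, from which the finite-sample bounds for independent observations are derived [4]?

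Our purpose is to answer both questions for ψ-mixing. Iterating the definition over $p$ blocks loses a factor $(1+\psi(l))^{p-1}$. This is harmless for the large deviation principle [5], but it gives nothing uniform in $p$. Moreover, $\psi(l)$ may tend to zero arbitrarily slowly [6].

Tensorization with a dimension-free constant is known under conditions of Dobrushin type [7, 8], for a log-density with small Hessian [9], and under strong spatial mixing [10]. The logarithmic Sobolev inequalities of [11, 12] and the concentration inequalities of [13] also use quantitative decay of dependence. We assume only a bound on the total dependence across each single point. The main step, Lemma 2, shows that this bound forces the dependence at different scales to be summable on average.

We first collect the definitions and standard facts that will be needed.

**Definition 1.** [14]. Let $B_{mk}$ be the σ-algebra generated by $\{\xi_i,\ m\le i\le k\}$, and put

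$$\psi(l)=\sup\left|\frac{P(A\cap B)}{P(A)P(B)}-1\right|.$$

The supremum is over all $k$ and all events $A\in B_{-\infty,k}$, $B\in B_{k+l,\infty}$ of positive probability. The sequence is *ψ-mixing* if $\psi(l)\to0$.

**Definition 2.** [2, 3]. Blocks $(\xi_i,\ m_j\le i\le k_j)$, $j=1,\dots,p$, are *$l$-separated* if $m_j-k_{j-1}\ge l$ for $j\ge 2$. A stationary sequence is *hypermixing* if, for all large $l$, functions $\eta_j$ of $l$-separated blocks satisfy

$$E|\eta_1\cdots\eta_p|\le\prod_{j=1}^p\|\eta_j\|_{\alpha(l)},\quad p\ge2, \tag{H-1}$$

$$|\operatorname{Cov}(\eta_1,\eta_2)|\le\kappa(l)\|\eta_1\|_{\beta(l)}\|\eta_2\|_{\beta(l)}, \tag{H-2}$$

where $\alpha(l)\downarrow1$, $\kappa(l)\downarrow0$, $\beta(l)\downarrow1$ and $\beta(l)-1=O(1/l)$.

**Definition 3.** A positive probability measure $\mu$ on a product $\Omega_1\times\dots\times\Omega_n$ of finite sets belongs to the class $\mathcal M(\gamma)$ if

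$$\mu(uv)\mu(u'v')\le e^{\gamma}\mu(uv')\mu(u'v) \tag{3}$$

for all $k$, all $u,u'\in\prod_{i\le k}\Omega_i$ and all $v,v'\in\prod_{i>k}\Omega_i$.

Denote the coordinates by $\omega_i$, and put $\operatorname{Ent}G=E(G\ln G)-EG\ln EG$. For a set $I$ of coordinates, $E_I$, $\operatorname{Var}_I$ and $\operatorname{Ent}_I$ are taken conditionally on the coordinates *outside* $I$. We write

$$\nabla_i\varphi=\varphi-E_i\varphi,\qquad \mathcal E(\varphi)=\sum_iE(\nabla_i\varphi)^2 .$$

The letters $C$ and $O(\cdot)$ involve only absolute constants.

Condition (3) is preserved if we fix some coordinates, sum some out, restrict $\mu$ to a product set, or multiply it by a positive product function and normalize. Summing (3) gives

$$e^{-\gamma}\le\frac{\mu(uv)}{\mu(u)\mu(v)}\le e^{\gamma}. \tag{4}$$

Hence functions of two disjoint segments have correlation at most $e^\gamma-1$. Also, the conditional law of a segment given all other coordinates has density in $[e^{-3\gamma},e^{3\gamma}]$ with respect to its unconditional law.

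We have $E\operatorname{Ent}_IG=\inf E[G\ln(G/c)-G+c]$, where $c>0$ ranges over functions of the coordinates outside $I$. The integrand is nonnegative. So (4) and tensorization for a product of two measures give $\operatorname{Ent}G\le e^{2\gamma}E(\operatorname{Ent}_{[1,k]}G+\operatorname{Ent}_{[k+1,n]}G)$; this is the argument of [15]. Repeated bisection yields, for every $\gamma$,

$$\operatorname{Ent}G\le e^{2\gamma\lceil\log_2n\rceil}\sum_iE\operatorname{Ent}_iG. \tag{5}$$

Our main theorem removes the dependence on $n$.

**Theorem 1.** *There are absolute constants $\gamma_0>0$ and $C$ such that, for $\gamma\le\gamma_0$, every $\mu\in\mathcal M(\gamma)$ and every $G\ge0$,*

$$\operatorname{Ent}G\le(1+C\gamma^{1/3})\sum_{i=1}^nE\operatorname{Ent}_iG. \tag{6}$$

*Moreover, with $\alpha=1+C\gamma$, for all functions $z_i(\omega_i)\ge0$,*

$$E\prod_iz_i^{1/\alpha}\le\prod_i(Ez_i)^{1/\alpha},\qquad \sum_i\operatorname{Ent}E[G\mid\omega_i]\le\alpha\operatorname{Ent}G. \tag{7}$$

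For example, take any dictionary of words, of unrestricted lengths. Let $D(\omega)$ be the largest number of disjoint subwords of $\omega$ that belong to it. The measure proportional to $e^{\gamma D/2}$ lies in $\mathcal M(\gamma)$, because $D(uv)-D(u)-D(v)\in\{0,1\}$.

The proof needs three lemmas. Until it is finished, $\gamma>0$ is assumed sufficiently small. The first lemma uses the familiar device of revealing coordinates in random order (see [16]).

**Lemma 1.** *Let $\mathcal V$ stand for $\operatorname{Var}$ or $\operatorname{Ent}$. Suppose that*

$$\sum_i\mathcal V(E[G\mid\omega_i])\le A\sum_iE\,\mathcal V_iG$$

*for all $G$, under $\mu$ and under every measure obtained from $\mu$ by fixing coordinates. Then $\mathcal VG\le A\sum_iE\,\mathcal V_iG$.*

*Proof.* Reveal the coordinates in uniformly random order and decompose $\mathcal VG$ by the chain rule. Suppose that a set $S$ of $k$ coordinates has been revealed. Averaged over their values and over the next index, the next term is at most $A(n-k)^{-1}\sum_{i\notin S}E\,\mathcal V_iG$. Its average over $S$ is therefore at most $An^{-1}\sum_iE\,\mathcal V_iG$. Summation over $k=0,\dots,n-1$ proves the lemma.

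Now attach the coordinates to arbitrary points $0<t_1<\dots<t_n<1$, called sites. Intervals have the form $(a,b]$ and may be unbounded. Let $\omega_J$ be the vector of coordinates with sites in $J$. Let $p(a,b)=\mu(\omega_{(a,b]})$, a random variable equal to $1$ if the interval contains no sites. For $A=(a,b]$ and $B=(c,d]$ with $b\le c$, put

$$N(A,B)=\ln\frac{p(a,c)\,p(b,d)}{p(a,d)\,p(b,c)}.$$

We call $c-b$ the *gap* and $d-a$ the *span* of the pair. The function $N$ is additive in $A$ and in $B$. By (4), applied conditionally on $\omega_{(b,c]}$, we have $|N|\le\gamma$. Direct summation gives

$$E\big[e^{N(A,B)}\mid\omega_{(a',d']}\big]=e^{N((a',b],(c,d'])},\qquad a\le a'\le b,\quad c\le d'\le d. \tag{8}$$

Since $N$ is bounded, differences of $N$ and of $e^N$ are comparable. Thus (8) and additivity imply

$$\|N(A',B')\|_4\le C\|N(A,B)\|_4,\qquad A'\subset A,\ B'\subset B. \tag{9}$$

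Divide $B$ into consecutive intervals $B_1,\dots,B_k$. By (8), $t\mapsto e^{N(A,(c,t])}$ is a martingale. Doob's and Burkholder's inequalities bound the sum of the fourth moments of its oscillations over the $B_j$ by $C\|N(A,B)\|_4^4$. Therefore

$$\frac1k\sum_{j=1}^k\Big\|\sup_{B'\subset B_j}|N(A,B')|\Big\|_4\le Ck^{-1/4}\|N(A,B)\|_4. \tag{10}$$

The same holds with the roles of $A$ and $B$ exchanged.

For any quantity $\Theta_J$ depending on an interval, write $\Theta(H)=\int\Theta_{(x,x+H]}\,dx$. The symbol $\sum_H$ denotes summation over $H=8,4,2,1,\frac12,\dots$

**Lemma 2.** *Let $\sigma_W$ be the supremum of $\|N(A,B)\|_4$ over pairs with gap at least $|W|/16$ such that $A\subset W$ or $B\subset W$. Then $\sum_H\sigma(H)\le C\gamma$.*

*Proof.* We bound the dependence at each scale by the growth of an expected maximum, in the spirit of the growth conditions of [17]. For $J=(a,d]$ and $x\in[a,d]$, put

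$$N_J(x)=N((a,x],(x,d]),\qquad r_J(x)=e^{N_J(x)},\qquad u_J^\pm(x)=\pm(r_J(x)-1).$$

If $W=(b,c]\subset J$ and $x\in[b,c]$, then

$$N_J(x)=N_W(x)+N((a,b],(x,c])+N((b,x],(c,d])+N((a,b],(c,d]). \tag{11}$$

Define

$$m_J^\pm=\max_xu_J^\pm(x),\quad \Gamma_J^\pm=Em_J^\pm,\quad L_J^\pm=E(m_J^\pm-\Gamma_J^\pm)_+,\quad S_J^\pm=\|(m_J^\pm-\Gamma_J^\pm)_+\|_4.$$

Let $\Gamma,L,S$ denote the sums over the two signs. Let $\tau_I^\pm$ be a point of maximum of $u_I^\pm$, chosen as a function of $\omega_I$. By (8), for $I\subset W\subset J$,

$$E[u_J^\pm(\tau_I^\pm)\mid\omega_W]=u_W^\pm(\tau_I^\pm),\qquad m_I^\pm\le E[m_J^\pm\mid\omega_I]. \tag{12}$$

In particular, $\Gamma_J^\pm$ increases with $J$.

Let $\nu(h,H)$ be the supremum of $\int\|N(A+x,B+x)\|_4\,dx$ over pairs with gap at least $h$ and span at most $H$. The quantities $\Gamma(H),L(H),S(H),\nu(h,H)$ are at most $C\gamma$ for $H\le16$. They vanish for small $H$, so all sums below are finite. By monotonicity and telescoping,

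$$\sum_H\big(\Gamma(2H)-\Gamma(\theta H)\big)\le C\gamma\ln(2/\theta),\qquad 0<\theta\le1. \tag{13}$$

We shall bound $L$ by $\nu$, then $S$ by $L$, and then $\nu$ by $S$.

First, let $T=(x,x+H]$, $W=(x+H,x+2H]$ and $T'=T\cup W$. Let $I$ be one of $k$ equal parts of the right half of $W$, and let $W'=(x+H,\sup I]$. Fix a sign and omit it. Put

$$z=u_{W'}(\tau_I),\qquad D=m_{T'}-u_{T'}(\tau_I)\ge0,\qquad N^*=\sup_{B'\subset I}|N(T,B')|.$$

Then $Ez=\Gamma_I$ and $ED=\Gamma_{T'}-\Gamma_I$. By (11), $|u_{T\cup W'}(\tau_I)-z|\le CN^*$. From (12) and (4) we obtain

$$m_T\le E[m_{T'}\mid\omega_T]\le E[D+CN^*\mid\omega_T]+\Gamma_I+C\gamma E|z-\Gamma_I|.$$

Also $E|z-\Gamma_I|\le2E(m_W-\Gamma_I)_+\le2(L_W+\Gamma_{T'}-\Gamma_I)$. Consequently,

$$L_T\le(\Gamma_{T'}-\Gamma_T)+C(\Gamma_{T'}-\Gamma_I)+C\|N^*\|_4+C\gamma L_W.$$

Average over $I$ using (10), integrate over $x$, add the two signs and absorb the last term. Summation over $H$ and (13) give

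$$\sum_HL(H)\le Ck^{-1/4}\sum_H\nu(H/8,H)+C\gamma\ln(2k). \tag{14}$$

Second, divide an interval $T$ of length $H$ into equal parts $J_1,\dots,J_{128}$. Consider the operator $D\mapsto(E[D\mid\omega_{J_j}]-ED)_j$. Its norm from $L^2$ to $\ell^2(L^2)$ is at most $(1+127(e^\gamma-1))^{1/2}\le\sqrt2$. Its norm from $L^\infty$ to $\ell^\infty(L^\infty)$ is at most $2$. By the Riesz–Thorin theorem,

$$\sum_j\|E[D\mid\omega_{J_j}]-ED\|_4^4\le8\|D\|_4^4.$$

For a fixed sign take $D=(m_T-\Gamma_T)_+$. By (12), $(m_{J_j}-\Gamma_{J_j})_+\le E[D\mid\omega_{J_j}]+\Gamma_T-\Gamma_{J_j}$. Averaging the norms over $j$ and integrating over translations, we get

$$S(H/128)\le\tfrac12S(H)+L(H)+\Gamma(H)-\Gamma(H/128).$$

Therefore

$$\sum_HS(H)\le2\sum_HL(H)+C\gamma. \tag{15}$$

Third, let $A,B$ have gap at least $h$ and lie in an interval $T$ of length $H$. Let $J_0$ be the interval between them. For every $x\in\overline{J_0}$,

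$$N(A,B)=N_{A\cup J_0\cup B}(x)-N_{A\cup J_0}(x)-N_{J_0\cup B}(x)+N_{J_0}(x). \tag{16}$$

Let $J$ range over these four intervals, and put

$$c^\pm=\ln(1\pm\Gamma_T^\pm),\qquad U=\sum_J\sum_\pm E[(m_T^\pm-\Gamma_T^\pm)_+\mid\omega_J].$$

Then $\|U\|_4\le4S_T$, and by (12)

$$c^--CU\le N_J(x)\le c^++CU,\qquad x\in\overline J. \tag{17}$$

Choose disjoint intervals $W_1,\dots,W_4\subset J_0$ of length $h/4$. Let $I_j$ be one of $k'$ equal parts of the middle half of $W_j$, and write $\tau_j^\pm=\tau_{I_j}^\pm$. Put

$$Y_j=\sum_\pm|N_{W_j}(\tau_j^\pm)-c^\pm|,\qquad V_j=\sum_J\ \operatorname*{osc}_{\overline{I_j}}\,(N_J-N_{W_j}).$$

The variable $Y_j$ depends only on $\omega_{W_j}$. By (12),

$$EY_j\le C\sum_\pm E|u_T^\pm(\tau_j^\pm)-\Gamma_T^\pm|\le C(\Gamma_T-\Gamma_{I_j}+2L_T).$$

We have $N_J(\tau_j^+)-N_J(\tau_j^-)\ge c^+-c^--Y_j-V_j$. Together with (17), this gives $|N_J(\tau_j^+)-c^+|\le CU+Y_j+V_j$. Apply (16) at $x=\tau_j^+$. The constant $c^+$ cancels, and $j$ is arbitrary, so

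$$|N(A,B)|\le C\Big(U+\min_jY_j+\sum_jV_j\Big).$$

By (4), $E\min_jY_j^4\le E\prod_jY_j\le e^{3\gamma}\prod_jEY_j$. Hence $\|\min_jY_j\|_4\le C\sum_jEY_j$.

Take $L^4$ norms, average over the choices of the $I_j$, and integrate over translations. By (11) and (10), the terms $V_j$ contribute at most $C(k')^{-1/4}\nu(h/16,H)$. For a sufficiently large absolute $k'$ we obtain

$$\nu(h,H)\le\tfrac12\nu(h/16,H)+C\big(S(H)+\Gamma(H)-\Gamma(h/(8k'))\big).$$

Iterate this inequality starting from $h=H/8$, and sum over $H$. In view of (13),

$$\sum_H\nu(H/8,H)\le C\sum_HS(H)+C\gamma. \tag{18}$$

With a large absolute $k$, inequalities (14), (15) and (18) imply

$$\sum_H\nu(H/8,H)\le C\gamma. \tag{19}$$

It remains to allow one of the two intervals to be long. Let $|W|=32h$, and divide $W$ into $32$ equal parts. By additivity and (9), $\sigma(32h)$ is at most a constant times

$$\int\|N((-\infty,x-h],(x,x+h])\|_4\,dx$$

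plus the mirror image of this expression. Split the half-line into the intervals $(x-2H,x-H]$, where $H=2^rh$ and $r\ge0$. The terms with $H\ge1$ vanish.

The term of index $r$ is at most $C2^{-r/4}\nu(H/2,4H)$. For $r=0$ this is immediate. For $r\ge1$, substitute $x=y+jh$ and average over $0\le j<2^{r-1}$. Enlarge the first interval to $(y-2H,y-H/2]$ by (9), and apply (10). Summation over $r$ and $h$, together with (19), proves the lemma.

For functions $g_i=g_i(\omega_i)$ we write $M_I=\sum_{i\in I}g_i$ and $|g|_I^2=\sum_{i\in I}Eg_i^2$. The index is omitted when $I$ contains all coordinates.

**Lemma 3.** *Let $\mu\in\mathcal M(\gamma)$ and $Eg_i=0$ for all $i$. Then for every $\varphi$,*

$$\Big|E(\varphi M)-\sum_iE(g_i\nabla_i\varphi)\Big|=\Big|E\Big(\varphi\sum_iE_ig_i\Big)\Big|\le C\gamma\,|g|\,\mathcal E(\varphi)^{1/2}. \tag{20}$$

*Proof.* Let $\mathcal B(\gamma)$ consist of the measures in $\mathcal M(\gamma)$ with two-point sets $\Omega_i$ and all one-site conditional probabilities at least $1/4$. This class is preserved by fixing coordinates. We first prove (20) for $\mu\in\mathcal B(\gamma)$ under the temporary assumption

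$$\operatorname{Var}\varphi\le4\mathcal E(\varphi)\quad\text{for all measures in }\mathcal B(\gamma)\text{ with at most }n\text{ coordinates.} \tag{21}$$

In this class $\|g_i\|_\infty\le2\|g_i\|_2$. Applying (21) to $M_I$ and then to $M_I^2$ gives $\|M_I\|_4\le C|g|_I$.

Normalize so that $|g|=\mathcal E(\varphi)=1$. Divide $[0,1]$ into consecutive intervals of lengths

$$w_i=\tfrac13\big(Eg_i^2+E(\nabla_i\varphi)^2+1/n\big),$$

and take their midpoints as the sites. We identify an interval with the set of coordinates whose sites it contains. If $W$ contains at least two sites, their total weight is at most $2|W|$. For such $W$,

$$\|\varphi-E_W\varphi\|_2\le C|W|^{1/2},\qquad\|M_I\|_4\le C|W|^{1/2}\quad(I\subset W). \tag{22}$$

Next we choose where to cut the sequence. For an interval $V$, let $\widehat V$ be the concentric interval of triple length. Let $\pi_V$ be a probability measure on $V$ minimizing

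$$\Big\|\int r_{\widehat V}(x)\,\pi(dx)-1\Big\|_4,$$

and let $d_V$ be the minimum. Let $V_1,V_2$ be the first and last quarters of $V$. The corresponding optimal variables $U_j=\int r_{\widehat V_j}\,d\pi_{V_j}-1$ are centered and depend on disjoint segments.

Choose $\theta\in[0,1]$ with $\theta d_{V_1}=(1-\theta)d_{V_2}$. This common value is at most $(d_{V_1}+d_{V_2})/4$. Comparing with independent variables by (4) and expanding the fourth power, we get

$$\|\theta U_1+(1-\theta)U_2\|_4\le(8e^\gamma)^{1/4}\,\frac{d_{V_1}+d_{V_2}}4\le0.45\,(d_{V_1}+d_{V_2}).$$

Use $\theta\pi_{V_1}+(1-\theta)\pi_{V_2}$ as a trial measure for $V$. By (11), $d(h)\le0.9\,d(h/4)+C\sigma(4h)$. So Lemma 2 gives

$$\sum_{h=1,1/2,\dots}d(h)\le C\gamma. \tag{23}$$

For $s<t$, put

$$R(s,t)=\frac{p(-\infty,s)\,p(s,t)\,p(t,\infty)}{p(-\infty,\infty)}\in[e^{-2\gamma},e^{2\gamma}].$$

Under the measure $R(s,t)\mu$ the three segments are independent and keep their laws. Therefore

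$$E_W[M_IR(s,t)]=0\quad\text{whenever }I\subset(s,t]\subset W. \tag{24}$$

For $I=(a,a+h]$, let $I^-=(a-2h,a-h]$ and $I^+=(a+2h,a+3h]$, and set

$$R_I=\iint R(s,t)\,\pi_{I^-}(ds)\,\pi_{I^+}(dt).$$

Suppose that $W=(b,c]$ contains $(a-3h,a+4h]$ and that $|W|\le16h$. Put $Q_W=\exp N((-\infty,b],(c,\infty))$. We have

$$\ln R(s,t)=N((-\infty,s],(s,\infty))+N((s,t],(t,\infty)).$$

For $s\in I^-$ and $t\in I^+$, subtract $\ln Q_W+N_{\widehat{I^-}}(s)+N_{\widehat{I^+}}(t)$. What remains is the sum of $N$ over the five pairs

$$(-\infty,b]\times(s,c],\qquad(b,a-3h]\times(s,\infty),\qquad(a-3h,s]\times(a,\infty),$$

$$(s,a+h]\times(t,\infty),\qquad(a+h,t]\times(a+4h,\infty).$$

Each pair has gap at least $h$ and has one member inside $W$. Exponentiating and integrating over $s$ and $t$, we obtain

$$\|R_I-Q_W\|_4\le C(\sigma_W+d_{I^-}+d_{I^+}). \tag{25}$$

Consider the dyadic intervals of lengths $1,\frac12,\dots$, all translated by $y\in[0,1]$. For an interval $I$ with parent $J$, let $W$ be concentric with $J$ and of length $16|I|$. Then (25) applies to both $I$ and $J$ with this $W$. By Lemma 2 and (23), averaging over $y$ shows that for some $y$

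$$\sum_{|I|<1}|I|\,\|R_J-R_I\|_4\le C\gamma. \tag{26}$$

If $|I|=1$ and $I$ contains a site, then $R_I=1$. If $I$ is sufficiently short and contains $t_i$, then $R_I$ equals

$$R_i=\mu(\omega_{<i})\mu(\omega_i)\mu(\omega_{>i})/\mu(\omega).$$

Telescoping over the scales gives

$$M=\sum_ig_iR_i+\sum_{|I|<1}M_I(R_J-R_I).$$

A term of the last sum vanishes unless $W$ contains at least two sites. For the other terms, (24), Hölder's inequality and (22) give

$$|E[\varphi M_I(R_J-R_I)]|\le\|\varphi-E_W\varphi\|_2\,\|M_I\|_4\,\|R_J-R_I\|_4\le C|I|\,\|R_J-R_I\|_4.$$

By (26) these contributions add up to at most $C\gamma$. Finally, $E(\varphi g_iR_i)=E(g_iR_i\nabla_i\varphi)$ by (24), and $R_i=1+O(\gamma)$. This proves (20) under assumption (21).

We now prove by induction on $n$ that (21) holds with $2$ in place of $4$. For $n=1$ this is trivial. Suppose that it holds for $n-1$. The maximal correlation $\rho$ between $\omega_n$ and the other coordinates is at most $e^\gamma-1\le1/2$. On centered functions the sum of the projections $E_{[1,n-1]}$ and $E_n$ has norm at most $1+\rho$. Thus

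$$(1-\rho)\operatorname{Var}\varphi\le E\operatorname{Var}_{[1,n-1]}\varphi+E\operatorname{Var}_n\varphi\le2\mathcal E(\varphi).$$

So (21), and hence (20), holds for at most $n$ coordinates. Taking $g_i=E[\varphi\mid\omega_i]-E\varphi$ in (20), we find $|g|^2\le(1+C\gamma)^2\mathcal E(\varphi)$. Lemma 1 gives $\operatorname{Var}\varphi\le(1+C\gamma)^2\mathcal E(\varphi)\le2\mathcal E(\varphi)$, which completes the induction.

For a general $\mu\in\mathcal M(\gamma)$ we use two copies, as in [18]. Let $\omega,\omega'$ be independent with law $\mu$. Condition on the unordered pairs $\{\omega_i,\omega_i'\}$, and discard the coordinates with $\omega_i=\omega_i'$. The conditional law of $\omega$ lies in $\mathcal M(2\gamma)$. Its one-site marginals are uniform by symmetry. Hence its one-site conditional probabilities are $\frac12+O(\gamma)$, and it belongs to $\mathcal B(2\gamma)$.

Put $\tilde g_i=g_i(\omega_i)-g_i(\omega_i')$. Let $D_i\varphi$ be $\varphi(\omega)$ minus the value of $\varphi$ after $\omega_i$ is replaced by $\omega_i'$. For the conditional law, $\tilde g_i$ is centered and $\nabla_i\varphi$ becomes $(\frac12+O(\gamma))D_i\varphi$. The case already proved and the Cauchy–Schwarz inequality give

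$$\Big|E(\varphi M)-\tfrac12\sum_iE(\tilde g_iD_i\varphi)\Big|\le C\gamma|g|\Big(\sum_iE(D_i\varphi)^2\Big)^{1/2}.$$

Suppose that $\omega_i'$ were drawn instead from the conditional law of $\omega_i$ given the other coordinates of $\omega$. Then $\frac12E(\tilde g_iD_i\varphi)=E(g_i\nabla_i\varphi)$ and $\frac12E(D_i\varphi)^2=E(\nabla_i\varphi)^2$. This change multiplies the law of $(\omega,\omega_i')$ by $1+O(\gamma)$, so (20) follows. The lemma is proved.

*Proof of Theorem 1.* Taking $\varphi=M$ in (20), we get $\operatorname{Var}M\le\alpha\sum_i\operatorname{Var}g_i$ throughout $\mathcal M(\gamma)$, with $\alpha=1+C\gamma$. We pass from this to (7) by the concavity argument of [19]. Assume that $z_i>0$ and $Ez_i=1$, and put

$$z_i(s)=1+s(z_i-1),\qquad\Lambda(s)=\ln E\prod_iz_i(s)^{1/\alpha}.$$

The measure $\mu_s$ proportional to $\mu\prod_iz_i(s)^{1/\alpha}$ lies in $\mathcal M(\gamma)$. With $y_i=(z_i-1)/z_i(s)$,

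$$\Lambda''(s)=\alpha^{-2}\operatorname{Var}_{\mu_s}\sum_iy_i-\alpha^{-1}\sum_iE_{\mu_s}y_i^2\le0.$$

Since $\Lambda(0)=\Lambda'(0)=0$, we have $\Lambda(1)\le0$. This is the first inequality in (7).

From now on let $G>0$, $EG=1$ and $z_i=E[G\mid\omega_i]$. Recall the entropy inequality $E(GU)\le\operatorname{Ent}G+EG\ln Ee^U$. With $U=\alpha^{-1}\sum_i\ln z_i$ it gives the second inequality in (7).

Let $K\ge1$ be the best constant in (6) for measures in $\mathcal M(\gamma)$ with at most $n$ coordinates. It is finite by (5). Put

$$h_i=\operatorname{Ent}z_i,\qquad h=\sum_ih_i,\qquad\mathcal D=\sum_iE\operatorname{Ent}_iG,\qquad\varphi=\sqrt G,\qquad\delta=\sqrt\gamma.$$

The function $q(x)=x\ln x-x+1$ satisfies $q(s^2)\ge(s-1)^2$ for $s\ge0$. In particular, $\mathcal E(\varphi)\le\mathcal D$. The entropy inequality for $E_i$ with $U=\ln z_i$, together with $\ln x\le x-1$, yields

$$h\le\mathcal D+\sum_iE[G\,E_i(z_i-1)]. \tag{27}$$

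Let $g_i$ be $(z_i-1)1\{|z_i-1|\le\delta\}$ minus its mean. Since $\min(y^2,|y|)\le Cq(1+y)$,

$$|g_i|\le2\delta,\qquad Eg_i^2\le\min(\delta^2,Ch_i),\qquad E|z_i-1-g_i|\le Ch_i/\delta.$$

The remainder $z_i-1-g_i$ is centered, so $|E_i(z_i-1-g_i)|\le C\gamma h_i/\delta=C\delta h_i$.

Divide the coordinates into consecutive segments $I$ with $|g|_I^2\le2\delta^2$. If $|g|^2\le2\delta^2$, take a single segment; then $E_IM_I=0$. Otherwise at most $2|g|^2/\delta^2$ segments suffice, and for each of them $|E_IM_I|\le C\gamma\|M_I\|_1\le C\gamma\delta$. In both cases (27) gives

$$h\le\mathcal D+C\delta h+\sum_IE(G\Phi_I),\qquad\Phi_I=\sum_{i\in I}E_i(g_i-E_Ig_i). \tag{28}$$

Fix $I$ and the coordinates outside it. Put

$$\bar\varphi=(E_IG)^{1/2},\qquad u=\varphi-\bar\varphi,\qquad\widetilde M=M_I-E_IM_I,\qquad\mathcal E_I=\sum_{i\in I}E_I(\nabla_i\varphi)^2.$$

Then $E_Iu^2\le\operatorname{Ent}_IG$, $E_I\Phi_I=0$ and $\Phi_I=\widetilde M-\sum_{i\in I}\nabla_ig_i$. Thus

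$$E_I(G\Phi_I)=2\bar\varphi E_I(\varphi\Phi_I)-\sum_{i\in I}E_I(u^2\nabla_ig_i)+E_I(u^2\widetilde M). \tag{29}$$

By Lemma 3 for the conditional measure, the first term is at most $C\gamma(\bar\varphi^2|g|_I^2+\mathcal E_I)$.

For the second term, write

$$E_i(u^2\nabla_ig_i)=2(E_iu)\,E_i(\nabla_i\varphi\,\nabla_ig_i)+E_i\big((\nabla_i\varphi)^2\nabla_ig_i\big).$$

Since $E_i(\nabla_ig_i)^2\le CEg_i^2$, the second term of (29) is at most

$$C|g|_I(E_Iu^2)^{1/2}\mathcal E_I^{1/2}+4\delta\mathcal E_I\le C\delta(\operatorname{Ent}_IG+\mathcal E_I).$$

For the third term we use the inequality

$$(s-1)^2t\le\lambda q(s^2)+6e^{-\lambda/2}(e^t-1-t),\qquad s\ge0,\ t\in R,\ \lambda\ge2. \tag{30}$$

For $t\le\lambda$ it is clear. For $t>\lambda$, Young's inequality $s^2t/2\le q(s^2)+e^{t/2}$ gives $(s-1)^2t\le2q(s^2)+3e^{t/2}$, and $e^{t/2}\le2e^{-\lambda/2}(e^t-1-t)$.

Take $s=\varphi/\bar\varphi$, $t=\widetilde M/\delta$ and $\lambda=4\ln(1/\delta)$. The summands of $t$ are conditionally centered and bounded by $4$. So (7) gives $E_Ie^t\le\exp(C|g|_I^2/\delta^2)$, and hence $E_I(e^t-1-t)\le C|g|_I^2/\delta^2$. Now (30) yields

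$$E_I(u^2\widetilde M)\le4\delta\ln(1/\delta)\operatorname{Ent}_IG+C\delta\bar\varphi^2|g|_I^2.$$

Insert the three bounds into (28). We have $E\bar\varphi^2=1$, $\sum_IE\operatorname{Ent}_IG\le K\mathcal D$ and $\delta\ln(1/\delta)\le C\gamma^{1/3}$. Hence $h\le\mathcal D+C\gamma^{1/3}(h+K\mathcal D)$, which implies

$$h\le(1+C\gamma^{1/3}K)\,\mathcal D.$$

This holds for every measure in $\mathcal M(\gamma)$ with at most $n$ coordinates. Lemma 1 gives $K\le1+C\gamma^{1/3}K$, and (6) follows. This completes the proof.

We decrease $\gamma_0$ so that the constants in (6) and (7) are at most $2$, and pass to arbitrary state spaces.

**Theorem 2.** *There is an absolute constant $\psi_0>0$ with the following property. Let $\{\xi_i\}$ be any sequence with $\psi(l)\le\psi_0$, not necessarily stationary. Let $G\ge0$ be a bounded measurable function of $l$-separated blocks $\zeta_1,\dots,\zeta_p$. Then*

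$$\operatorname{Ent}G\le\big(1+C\psi(l)^{1/3}\big)\sum_{j=1}^pE\operatorname{Ent}(G\mid\zeta_k,\ k\ne j), \tag{31}$$

*and the factor does not exceed $2$. Moreover, (H-1) holds with $\alpha(l)=1+C\psi(l)$. In particular, every stationary ψ-mixing sequence is hypermixing.*

*Proof.* Replace each $\zeta_j$ by its cell in a finite partition, and delete the null cells. For $\psi(l)\le1/2$ the joint law lies in $\mathcal M(\gamma)$ with

$$\gamma=2\ln\frac{1+\psi(l)}{1-\psi(l)}\le5\psi(l).$$

So (7) gives (H-1) for simple functions, and monotone convergence gives it in general.

Choose increasing finite partitions which, in the limit, make $G$ and each $E[G\mid\zeta_k,\ k\ne j]$ measurable. Apply (6) to the conditional expectation of $G$ given the cells. All terms converge by the martingale convergence theorem, and we obtain (31). Finally, Definition 1 gives (H-2) with $\beta(l)=1$ and $\kappa(l)=\psi(l)$. This proves the theorem.

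In (31) the observations in the gaps are integrated out. The next theorem concerns functions of the whole sequence, and it allows strong interaction.

**Theorem 3.** *For every $\gamma<\infty$ there is $\varepsilon>0$ with the following property. Let $\mu\in\mathcal M(\gamma)$. Suppose that, for some $l\ge1$, (3) holds with $\varepsilon$ in place of $\gamma$ whenever $u$ and $u'$ agree in their last $l$ coordinates. Then*

$$\operatorname{Ent}G\le K(\gamma,l)\sum_{i=1}^nE\operatorname{Ent}_iG,\qquad G\ge0,$$

*where $K(\gamma,l)$ depends neither on $n$ nor on the sets $\Omega_i$.*

*Proof.* Let $\Delta(k)$ be the best constant in (3) for the joint laws of $(\omega_{\le i},\omega_{>i+k})$, over all $i$. Put $u=\omega_{\le i}$, let $w$ be the $l$ coordinates following $i+k$, and let $v$ be all later coordinates. By hypothesis and (4), $\mu(u,v)$ is within a factor $e^{\pm\varepsilon}$ of $\sum_w\mu(u,w)\mu(v\mid w)$.

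By Birkhoff's theorem [20], a positive kernel with cross-ratios at most $e^\gamma$ contracts Hilbert's projective metric by the factor $\tanh(\gamma/4)$. Therefore

$$\Delta(k+l)\le\tanh(\gamma/4)\,\Delta(k)+4\varepsilon,\qquad\Delta(0)\le\gamma.$$

Take $\varepsilon=\gamma_0(1-\tanh(\gamma/4))/8$. Then $\Delta(k_0)\le\gamma_0$ for some $k_0=k_0(\gamma,l)$.

Mark segments of length $l$ periodically, with $k_0$ coordinates between consecutive ones. Their joint law lies in $\mathcal M(\gamma_0)$. Select each marked segment independently with probability $\theta$. Let $\Lambda(\theta)$ be the average of $\operatorname{Ent}E[G\mid\text{selected segments}]$. The second inequality in (7), applied conditionally on the selected segments, gives

$$(1-\theta)\Lambda'(\theta)\le2(\operatorname{Ent}G-\Lambda(\theta)).$$

Hence $\operatorname{Ent}G\le4(\operatorname{Ent}G-\Lambda(1/2))$. The last bracket is the mean conditional entropy of $G$ given the selected segments.

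Under this conditioning, the stretches $I$ that remain between selected segments have a joint law in $\mathcal M(\varepsilon)$. By (6) and (5), $\operatorname{Ent}G$ is at most the average of

$$8\sum_Ie^{2\gamma\lceil\log_2|I|\rceil}\sum_{i\in I}E\operatorname{Ent}_iG.$$

The coefficient is polynomial in $|I|$. The length of the stretch containing a given coordinate has a geometric tail depending only on $k_0+l$. This proves the theorem.

As an example, consider a translation-invariant interaction $\{\Phi_A\}$ on $Z$, with a finite spin space and any number of bodies. Assume Ruelle's uniqueness condition [21]:

$$\sum_{\min A=0}\operatorname{diam}(A)\|\Phi_A\|_\infty<\infty.$$

Its Gibbs measures in intervals satisfy (3) with $\gamma$ equal to four times this sum, for all boundary conditions. If $u,u'$ agree in their last $l$ coordinates, only sets of diameter greater than $l$ contribute. So Theorem 3 applies at every temperature. The one-site conditional probabilities are bounded below, and therefore the Glauber dynamics satisfies a logarithmic Sobolev inequality uniformly in the interval and the boundary condition. We do not know whether the second hypothesis of Theorem 3 can be omitted for large $\gamma$.

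We now return to problems (1) and (2). By Theorem 2, hypothesis (H-1) in [1] holds for all ψ-mixing observations. Inequality (31) gives in addition a bound of Talagrand's type for every sample size. It does not require the functions $f(\cdot,y)-Ef(\cdot)$ to lie in a compact subset of $C(X)$.

Fix $l$ with $\psi(l)\le\psi_0$. Put $\zeta_i=f(\cdot,\xi_{il})-Ef(\cdot)$ and, with the norm of $C(X)$,

$$a_m=E\Big\|\frac1m\sum_{i=1}^m\zeta_i\Big\|,\qquad v_m=E\Big\|\frac1m\sum_{i=1}^m\zeta_i^2\Big\|.$$

For bounded $\zeta_i$, the ergodic theorem in $C(X)$ gives $a_m\to0$ and $v_m\to\max_x\operatorname{Var}f(x,\xi_0)$.

**Theorem 4.** *Let $\{\xi_i\}$ be stationary and ψ-mixing, and let $|f(x,y)-Ef(x)|\le b$. Let $n\ge l$, $m=[n/l]$ and $\varepsilon>0$. With probability at least*

$$1-\exp\Big\{-\frac{m\varepsilon^2}{320v_m+48b\varepsilon}\Big\}$$

*we have*

$$|\min_XF_n-\min_XEf|\le\|F_n-Ef\|\le2a_m+\frac bm+\varepsilon. \tag{32}$$

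*If $Ef(x)\ge Ef(x^*)+\chi(\|x-x^*\|)$ on $X$ for some function $\chi\ge0$, then on the same event every minimum point $x_n$ of (2) satisfies*

$$\chi(\|x_n-x^*\|)\le2\Big(2a_m+\frac bm+\varepsilon\Big). \tag{33}$$

*Proof.* We follow the entropy method of [4], taking $b=1$. Let $0<\lambda\le1/24$, and put

$$Z=\Big\|\sum_{i\le m}\zeta_i\Big\|,\qquad W=\Big\|\sum_{i\le m}\zeta_i^2\Big\|,\qquad U=Z+24\lambda W.$$

Let $U_i'$ be the value of $U$ after $\zeta_i$ is redrawn from its conditional law given the others. Let $E'$ denote expectation over this draw. For small $\psi_0$ the conditional law has density at most $2$ with respect to the marginal one. Evaluating at points where the two norms are attained, we get

$$\sum_iE'(U-U_i')_+^2\le6W+8EW.$$

For $s>0$ we have $\operatorname{Ent}_ie^{sU}\le s^2E_i[e^{sU}E'(U-U_i')_+^2]$. So (31) gives

$$\operatorname{Ent}e^{sU}\le s^2E\big[e^{sU}\big(U/(2\lambda)+16EW\big)\big].$$

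For $\Lambda(s)=\ln Ee^{sU}$ this means $(\Lambda(s)/s)'\le\Lambda'(s)/(2\lambda)+16EW$. Integration over $(0,\lambda)$ yields

$$\ln Ee^{\lambda Z}\le\Lambda(\lambda)\le2\lambda EU+32\lambda^2EW=m(2\lambda a_m+80\lambda^2v_m).$$

Split the first $lm$ observations into $l$ progressions with step $l$. Then $m\|F_n-Ef\|-1$ is at most the average of $l$ variables distributed as $Z$. By convexity, its Laplace transform obeys the same bound. Markov's inequality with $\lambda=\varepsilon/(160v_m+24\varepsilon)$ gives (32). Finally, as in [22], $Ef(x_n)-Ef(x^*)\le2\|F_n-Ef\|$, which gives (33). This proves the theorem.

## Bibliography

1. Knopov, P.S. and Kasitskaya, E.J., *On large deviations in estimation problem with dependent observations*, Theory Stoch. Process. 11 (27), no. 3–4, 97–103, 2005.
2. Chiyonobu, T. and Kusuoka, S., *The large deviation principle for hypermixing processes*, Probab. Theory Related Fields 78, 627–649, 1988.
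3. Deuschel, J.-D. and Stroock, D.W., *Large Deviations*, Academic Press, Boston, 1989.
4. Ledoux, M., *On Talagrand's deviation inequalities for product measures*, ESAIM Probab. Statist. 1, 63–87, 1996.
5. Bryc, W., *On large deviations for uniformly strong mixing sequences*, Stochastic Process. Appl. 41, 191–202, 1992.
6. Kesten, H. and O'Brien, G.L., *Examples of mixing sequences*, Duke Math. J. 43, 405–415, 1976.
7. Caputo, P., Menz, G. and Tetali, P., *Approximate tensorization of entropy at high temperature*, Ann. Fac. Sci. Toulouse Math. 24, 691–716, 2015.
8. Marton, K., *Logarithmic Sobolev inequalities in discrete product spaces*, Combin. Probab. Comput. 28, 919–935, 2019.
9. Anari, N., Jain, V., Koehler, F., Pham, H.T. and Vuong, T.-D., *Universality of spectral independence with applications to fast mixing in spin glasses*, Proc. SODA, 2024.
10. Caputo, P. and Parisi, D., *Block factorization of the relative entropy via spatial mixing*, Comm. Math. Phys. 388, 793–818, 2021.
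11. Zegarliński, B., *Log-Sobolev inequalities for infinite one dimensional lattice systems*, Comm. Math. Phys. 133, 147–162, 1990.
12. Laroche, E., *Hypercontractivité pour des systèmes de spins de portée infinie*, Probab. Theory Related Fields 101, 89–132, 1995.
13. Samson, P.-M., *Concentration of measure inequalities for Markov chains and Φ-mixing processes*, Ann. Probab. 28, 416–461, 2000.
14. Bradley, R.C., *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surv. 2, 107–144, 2005.
15. Holley, R. and Stroock, D., *Logarithmic Sobolev inequalities and stochastic Ising models*, J. Statist. Phys. 46, 1159–1194, 1987.
16. Chen, Y. and Eldan, R., *Localization schemes: a framework for proving mixing bounds for Markov chains*, Proc. FOCS, 2022.
17. Talagrand, M., *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg, 2014.
18. Dagan, Y., Daskalakis, C., Dikkala, N. and Jayanti, S., *Learning from weakly dependent data under Dobrushin's condition*, Proc. COLT, 2019.
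19. Anari, N., Jain, V., Koehler, F., Pham, H.T. and Vuong, T.-D., *Entropic independence: optimal mixing of down-up random walks*, Proc. STOC, 2022.
20. Birkhoff, G., *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. 85, 219–227, 1957.
21. Ruelle, D., *Statistical mechanics of a one-dimensional lattice gas*, Comm. Math. Phys. 9, 267–278, 1968.
22. Kaniovski, Yu.M., King, A.J. and Wets, R.J-B., *Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems*, Ann. Oper. Res. 56, 189–208, 1995.
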